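# On prescribing cones of retractive directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rele and Nedić base their conditions for the existence of minimizers on cones of retractive directions. We determine exactly which cones occur for closed convex sets, and for closed convex functions that attain their minimum, jointly with all their lower-level sets. Each cone is a union of relative interiors of faces of the asymptotic cone $C$. The eligible faces are the countably many faces along which $C$ agrees locally with its cone of feasible directions. The lineality space and the interior of $C$ are always retractive. Every other eligible face can be made retractive at an arbitrary $F_\sigma$ set of levels, independently of the others. Consequently, among convex problems with a given cone of common asymptotic directions, the Rele–Nedić condition is necessary for solvability exactly when that cone is a subspace or a half-space. For general closed sets in $\mathbb R^n$, we show that the cone of retractive directions is $F_{\sigma\delta}$ and that its non-interior part lies on countably many boundaries of convex cones. For $n\ge3$, every $F_{\sigma\delta}$ subcone of the boundary of the second-order cone occurs.

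**Keywords:** Retractive Direction, Asymptotic Cone, Existence of Solutions, Faces of Convex Cones, Level Sets

## 1 Introduction

We study how much can be said, in general, about the directions on which asymptotic existence theorems rest. Such theorems extend the result of Frank and Wolfe [1] by controlling the directions in which a minimizing sequence can escape [2, 3]. Typically, one asks that an escaping sequence can be pulled back along its limiting direction without losing feasibility or increasing the objective. This property defines the asymptotically linear sets of [3] and the retractive directions of [4]; see also [5].

Rele and Nedić [6] collected these directions into cones $\mathcal R(X)$ and $\mathcal R(f)$, for a set $X$ and a function $f$. They proved that a proper closed function $f$ attains its minimum on a closed set $X$ meeting its domain if
$$X_\infty\cap\mathcal K(f)\subseteq \mathcal R(X)\cap\mathcal R(f) \tag{R}$$
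and $f$ satisfies a decay bound, which is automatic for convex $f$. Here $X_\infty$ and $\mathcal K(f)$ are the asymptotic cones of $X$ and $f$. They also began the study of the new cones. They showed that $\mathcal R(X)$ need not be closed and that, for convex $f$, the cone $\mathcal R(f)$ lies in the cone of every nonempty lower-level set. Their examples show that the cones of two lower-level sets can be nested in either order.

The work [6] also states that (R) is necessary for the existence of a solution. This statement does not hold: its proof derives the conditions of Penot [7] from (R), whereas necessity requires the reverse implication. For instance, (R) fails for $f\equiv0$ on the epigraph of a parabola. It is thus natural to ask which directions must be retractive in a solvable problem, and what further laws the cones obey. Our contributions are as follows.

(1) For closed convex functions that attain their minimum, we characterize all possible combinations of $\mathcal K(f)$, $\mathcal R(f)$, and the cones of retractive directions of all lower-level sets (Theorem 4.1). The main part is the construction of a real-valued convex function with prescribed cones. For example, there is a convex function on $\mathbb R^2$ whose lower-level sets are retractive exactly at the nonnegative rational levels. There is also one on $\mathbb R^3$ for which the cones of any two distinct nonempty lower-level sets are incomparable.

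(2) We determine how much of the necessity statement survives for convex problems (Theorem 5.2). With $D=X_\infty\cap\mathcal K(f)$, solvability forces the lineality space and the interior of $D$ to be retractive, and for every $D$ it forces nothing more. Even without convexity, (R) can hold only if the convex hull of $D$ is polyhedral (Theorem 5.1).

(3) For general closed sets, we show that $\mathcal R(X)$ is $F_{\sigma\delta}$ and differs from its interior by a subset of countably many boundaries of convex cones (Theorem 6.1). For $n\geq 3$, we realize every $F_{\sigma\delta}$ subcone of the boundary of the second-order cone, so the Borel class is exact (Theorem 6.2). We do not obtain a complete description for nonconvex sets.

To our knowledge, [6] is the only earlier study of the structure of these cones. Several of our tools have precedents. Local coincidence of a convex set with its tangent cone, and local characterizations of polyhedra, are studied in [8, 9]; Theorem 5.1 is a nonconvex relative of those characterizations. A different polyhedrality obstruction, for Frank–Wolfe type theorems, appears in [10]. Building a convex function from support functions that are concave in the level goes back to de Finetti, Fenchel and Crouzeix. This method is combined with Minkowski sums in [11] to interpolate sequences of compact sets. Recently, [12] has analyzed epigraphs that share a recession cone but differ in attainment, and [13] has constructed convex functions with prescribed dimensions of solution sets. Our construction has to control a continuum of unbounded sets along infinitely many faces at once.

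Section 2 fixes notation, and Section 3 relates retractive directions to faces. Section 4 proves the characterization. Section 5 applies it to condition (R), and Section 6 treats nonconvex sets.

## 2 Notation and Terminology

We work in $\mathbb R^n$ with the Euclidean norm and closed unit ball $\mathbb B$, and we let $\mathbb N=\{1,2,\dots\}$. Cones contain the origin. We write $L_\gamma(f)=\{x\mid f(x)\le\gamma\}$, and $\delta_X$ is the indicator function of $X$. A set is $F_\sigma$ if it is a countable union of closed sets, and $F_{\sigma\delta}$ if it is a countable intersection of $F_\sigma$ sets.

### 2.1 Asymptotic and Retractive Directions

A sequence $\{x_k\}$ *converges in the direction* $d$ if $x_k/t_k\to d$ for some $t_k\to+\infty$. The asymptotic cone $X_\infty$ of a nonempty set $X$ consists of all directions in which sequences from $X$ converge. For a proper function $f$, we set
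$$\mathcal K(f)=\{d\mid (d,0)\in(\operatorname{epi}f)_\infty\}.$$
Both cones are closed. If $X$ is closed and convex, then $X_\infty$ is convex and $X+X_\infty=X$. If $f$ is proper, closed and convex, then $(L_\gamma(f))_\infty=\mathcal K(f)$ whenever $L_\gamma(f)\neq\emptyset$ [3].

**Definition 2.1** ([6]). A direction $d\in X_\infty$ belongs to $\mathcal R(X)$ if, for each $\rho>0$ and each $\{x_k\}\subseteq X$ converging in the direction $d$, we have $x_k-\rho d\in X$ for all large $k$. A direction $d\in\mathcal K(f)$ belongs to $\mathcal R(f)$ if, for each $\rho>0$ and each $\{x_k\}\subseteq\operatorname{dom}f$ converging in the direction $d$, we have $f(x_k-\rho d)\le f(x_k)$ for all large $k$.

Both sets are cones. The set $X$ is *retractive* if $\mathcal R(X)=X_\infty$. Polyhedral sets are retractive [3, 4].

### 2.2 Faces of Convex Cones

Let $C$ be a closed convex cone. Its polar is $C^\circ=\{y\mid\langle y,x\rangle\le0\ \forall x\in C\}$, and its lineality space is $\operatorname{Lin}(C)=C\cap(-C)$. A *face* of $C$ is a convex subcone $F$ such that $x,y\in C$ and $x+y\in F$ imply $x,y\in F$.

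We use the following standard facts [14, Sections 6 and 18]. Faces are closed and satisfy $F=C\cap\operatorname{span}F$. Their relative interiors partition $C$, and the smallest face is $\operatorname{Lin}(C)$. If $d\in\operatorname{ri}F$, then every face containing $d$ contains $F$, and for each $w\in\operatorname{span}F$ we have $w+td\in F$ for all large $t$. In particular, a closed convex set $X$ with $X_\infty=C$ satisfies
$$X+\mathbb Rd=X+\operatorname{span}F\qquad\text{for all }d\in\operatorname{ri}F. \tag{1}$$
We call a subset of $C$ *facial* if it is a union of relative interiors of faces of $C$.

## 3 Neighborhoods at Infinity, Retractive Faces

We first restate Definition 2.1 without sequences, and then specialize to convex data.

### 3.1 Neighborhoods at Infinity

For $d\in\mathbb R^n$ and $\epsilon>0$, consider the open set
$$N(d,\epsilon)=\{tz\mid t>1/\epsilon,\ \|z-d\|<\epsilon\}.$$
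If $\|d'-d\|<\epsilon$, then every sequence converging in the direction $d'$ eventually lies in $N(d,\epsilon)$, and the convexity of balls gives
$$N(d,\epsilon)+sd'\subseteq N(d,\epsilon)\qquad\text{for all }s\ge0. \tag{2}$$

**Lemma 3.1.** *Let $X$ be a nonempty set and $f$ a proper function.*

*(a) A direction $d\in X_\infty$ lies in $\mathcal R(X)$ if and only if for each $\rho>0$ there is $\epsilon>0$ such that $y\in N(d,\epsilon)$ and $y+\rho d\in X$ imply $y\in X$.*

*(b) A direction $d\in\mathcal K(f)$ lies in $\mathcal R(f)$ if and only if for each $\rho>0$ there is $\epsilon>0$ such that $f(y)\le f(y+\rho d)$ for all $y\in N(d,\epsilon)$.*

*In both cases, an $\epsilon$ that works for $\rho$ also works for $k\rho$, for all $k\in\mathbb N$.*

*Proof.* If $\{x_k\}$ converges in the direction $d$, so does $\{x_k-\rho d\}$. The latter sequence therefore eventually lies in $N(d,\epsilon)$, which proves sufficiency. Conversely, suppose that for some $\rho$ the condition fails at points $y_k\in N(d,1/k)$. Then $x_k=y_k+\rho d$ converges in the direction $d$ and violates Definition 2.1. The last assertion follows from (2) by induction. ∎

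### 3.2 Retractive Directions of Convex Sets and Functions

**Lemma 3.2.** *Let $X$ be a nonempty closed convex set and $d\in X_\infty$. Then $d\in\mathcal R(X)$ if and only if, for some $\epsilon>0$,*
$$(X+\mathbb Rd)\cap N(d,\epsilon)\subseteq X. \tag{3}$$
*Let $f$ be proper, closed and convex, and let $d\in\mathcal K(f)$. Then $d\in\mathcal R(f)$ if and only if all lower-level sets of $f$ satisfy (3) with a common $\epsilon$.*

*Proof.* Inclusion (3) implies the condition of Lemma 3.1(a). Conversely, take the $\epsilon$ given by that lemma for $\rho=1$. If $y\in(X+\mathbb Rd)\cap N(d,\epsilon)$, then $y+kd\in X$ for a large integer $k$, and hence $y\in X$.

If $d\in\mathcal R(f)$, the same argument applies to all lower-level sets, with the $\epsilon$ of Lemma 3.1(b) for $\rho=1$. For the converse, let $y\in N(d,\epsilon)$ with $\gamma=f(y+\rho d)$ finite. Then (3) for $L_\gamma(f)$ gives $f(y)\le\gamma$. ∎

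For a closed convex cone $C$ and $d\in C$, homogeneity turns this criterion into
$$d\in\mathcal R(C)\iff (C+\mathbb Rd)\cap(d+\eta\mathbb B)\subseteq C\ \text{ for some }\eta>0. \tag{4}$$
That is, $C$ coincides near $d$ with its cone $C+\mathbb Rd$ of feasible directions at $d$.

**Proposition 3.3.** *Let $X$ be a nonempty closed convex set with $X_\infty=C$. Then $\mathcal R(X)$ is facial and $\mathcal R(X)\subseteq\mathcal R(C)$. For a proper closed convex function $f$, the cone $\mathcal R(f)$ is a facial subset of $\mathcal K(f)$.*

*Proof.* Let $F$ be a face of $C$, let $d,d'\in\operatorname{ri}F$, and assume (3). Choose $\lambda>0$ with $d'-\lambda d\in F$. Let $x=tz\in X+\mathbb Rd'$, where $t>1/(\lambda\epsilon)$ and $\|z-d'\|<\lambda\epsilon$. The point
$$x-t(d'-\lambda d)=\lambda t\Big(d+\frac{z-d'}{\lambda}\Big)$$
lies in $N(d,\epsilon)$ and, by (1), in $X+\mathbb Rd$. So it lies in $X$, and $x\in X+F=X$. Thus (3) holds for $d'$ with $\lambda\epsilon$ in place of $\epsilon$. Since $\lambda$ does not depend on $X$, Lemma 3.2 shows that both $\mathcal R(X)$ and $\mathcal R(f)$ are facial.

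Still assuming (3), let $z\in C+\mathbb Rd$ with $\|z-d\|<\epsilon$, and let $x_0\in X$. For large $t$ we have $x_0+tz\in(X+\mathbb Rd)\cap N(d,\epsilon)\subseteq X$. Hence $z\in C$, and $d\in\mathcal R(C)$ by (4). ∎

### 3.3 Retractive Faces

We call a face $F$ of a closed convex cone $C$ a *retractive face of $C$* if $\operatorname{ri}F\subseteq\mathcal R(C)$. By Proposition 3.3, $\mathcal R(C)$ is the union of the relative interiors of these faces.

**Proposition 3.4.** *A closed convex cone has at most countably many retractive faces.*

*Proof.* For each retractive face $F$, pick $d\in\operatorname{ri}F$. By (4), there is an open ball $U\ni d$ with rational center and radius such that $(C+\mathbb Rd)\cap U\subseteq C$. Suppose that $(F,d)$ and $(F',d')$ receive the same ball. Then $d'-sd\in C$ for small $s>0$. Since $d'=(d'-sd)+sd$, we get $d\in F'$, so $F\subseteq F'$. By symmetry, $F=F'$. ∎

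Let $F_i$, $i\in I\subseteq\mathbb N$, list without repetition the retractive faces of $C$ that differ from $\operatorname{Lin}(C)$ and have empty interior. The next lemma supplies the vectors for our construction. It is essential that $\kappa_l$ in part (b) does not depend on $i$.

**Lemma 3.5.** *For $i\in I$, there are points $e_i\in\operatorname{ri}F_i$ with $\|e_i\|\le3$, unit vectors $u_i\in F_i^\perp$, and numbers $c_i,\kappa_i>0$ and $\theta_i\in(1,2]$ such that, for all $i,l\in I$:*

*(a) $\langle u_i,x\rangle\le-c_i\operatorname{dist}(x,\operatorname{span}F_i)$ for all $x\in C$;*

*(b) if $F_l\subsetneq F_i$, then $\langle u_l,e_i\rangle\le-\kappa_l$;*

*(c) if $F_l\not\subseteq F_i$, then $\theta_iu_i+te_i\in\mathbb B+C+\mathbb Re_l$ for all large $t$.*

*Proof.* Choose a unit vector $d_i\in\operatorname{ri}F_i$ and a corresponding $\eta_i\in(0,1]$ in (4). Let $\pi_i$ be the orthogonal projection onto $F_i^\perp\ne\{0\}$, and let
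$$T_i=\pi_i(C)=(C+\operatorname{span}F_i)\cap F_i^\perp.$$
By (1) and (4), a vector $v\in F_i^\perp$ with $\|v\|\le\eta_i$ lies in $T_i$ if and only if $d_i+v\in C$. Hence the convex cone $T_i$ is closed. If such a vector satisfies $\pm v\in T_i$, then $d_i\pm v\in F_i$, which forces $v=0$. So $T_i$ is also pointed.

Consequently, there are a unit vector $u_i\in F_i^\perp$ and $c_i\in(0,1/2]$ with $\langle u_i,v\rangle\le-c_i\|v\|$ on $T_i$. This proves (a). Set $\theta_i=(1-c_i^2)^{-1/2}$.

Suppose that $F_l\subsetneq F_i$. Then $v=\pi_l(d_i)$ is a nonzero vector in $T_l\cap\operatorname{span}F_i$. The point $w_{il}=d_l+\eta_lv/\|v\|$ lies in $C\cap\operatorname{span}F_i=F_i$. It satisfies $\|w_{il}\|\le2$ and $\langle u_l,w_{il}\rangle\le-c_l\eta_l$. Define
$$e_i=d_i+\sum_{l:\,F_l\subsetneq F_i}2^{-l}w_{il}.$$
Then $e_i\in\operatorname{ri}F_i$ and $\|e_i\|\le3$. Since $u_l\in C^\circ$, part (b) holds with $\kappa_l=2^{-l}c_l\eta_l$.

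Finally, suppose that $F_l\not\subseteq F_i$. Then $v=\pi_i(e_l)$ is a nonzero vector in $T_i$, so $\operatorname{dist}(u_i,\mathbb Rv)\le\sqrt{1-c_i^2}$. It follows that $\theta_iu_i\in\mathbb B+\mathbb Re_l+w$ for some $w\in\operatorname{span}F_i$. As $w+te_i\in F_i$ for large $t$, part (c) follows. ∎

## 4 Main Results

We normalize the minimum value to be $0$.

**Theorem 4.1.** *Let $C\subseteq\mathbb R^n$ be a closed convex cone, and let $Q$ and $Q_\gamma$, $\gamma\ge0$, be subsets of $C$. There is a proper closed convex function $f$ that attains the minimum value $0$ and satisfies*
$$\mathcal K(f)=C,\qquad \mathcal R(f)=Q,\qquad\mathcal R(L_\gamma(f))=Q_\gamma\quad\text{for all }\gamma\ge0$$
*if and only if the following conditions hold:*

*(C1) the sets $Q$ and $Q_\gamma$, $\gamma\geq 0$, are facial;*

*(C2) $\operatorname{Lin}(C)\cup\operatorname{int}C\subseteq Q\subseteq Q_\gamma\subseteq\mathcal R(C)$ for all $\gamma\ge0$;*

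*(C3) for every $d\in C$, the set $\{\gamma\ge0\mid d\in Q_\gamma\}$ is $F_\sigma$.*

*In that case, $f$ can be chosen real-valued.*

### 4.1 The Conditions are Necessary

*Proof of necessity.* Proposition 3.3 gives (C1) and $Q_\gamma\subseteq\mathcal R(C)$. The inclusion $Q\subseteq Q_\gamma$, due to [6], also follows from Lemma 3.2.

The function $f$ is invariant under translations from $\operatorname{Lin}(C)$, so $\operatorname{Lin}(C)\subseteq Q$. Let $x^*$ be a minimizer, so that $f=0$ on $x^*+C$. If $\{x_k\}$ converges in a direction $d\in\operatorname{int}C$, then $x_k-\rho d\in x^*+C$ for large $k$. Hence $d\in Q$, which completes (C2).

For (C3), fix $d\in C$ and $\epsilon>0$. Let $E_\epsilon$ be the set of $\gamma>0$ for which $L_\gamma(f)$ satisfies (3). By Lemma 3.2, the set in (C3) is $\bigcup_kE_{1/k}$, possibly together with $0$. So it suffices to show that $E_\epsilon$ is closed in $(0,\infty)$.

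Let $\gamma_k\in E_\epsilon$ with $\gamma_k\to\gamma>0$. Let $x\in N(d,\epsilon)$ and $s\in\mathbb R$ satisfy $f(x+sd)\le\gamma$. For $\lambda<1$ close to $1$, the point $x_\lambda=\lambda x+(1-\lambda)x^*$ lies in $N(d,\epsilon)$, and
$$f(x_\lambda+\lambda sd)\le\lambda\gamma<\gamma_k\qquad\text{for large }k.$$
Thus $f(x_\lambda)\le\gamma_k$ for large $k$, and so $f(x_\lambda)\le\gamma$. Letting $\lambda\to1$ and using the closedness of $f$, we obtain $f(x)\le\gamma$. ∎

### 4.2 The Conditions are also Sufficient

We start from the sets $C+r(\gamma)\mathbb B$, where $r(\gamma)=\sqrt{1+\gamma}$. We replace small Minkowski summands of the ball by spikes that reach far along a face and protrude slightly beyond the ball. A face will be retractive at level $\gamma$ exactly when the spikes along it have finite total length at that level.

*Proof of sufficiency.* We use the faces $F_i$ and the data of Lemma 3.5. By the necessity part, for any closed convex $f$ with minimum value $0$ and $\mathcal K(f)=C$, the cones $\mathcal R(f)$ and $\mathcal R(L_\gamma(f))$ are determined by which of the points $e_i$ they contain. By (C1) and (C2), the same is true of $Q$ and $Q_\gamma$. If $I=\emptyset$, we can therefore take $f=\operatorname{dist}(\cdot,C)$. Assume that $I\neq\emptyset$.

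(*Step 1: Encoding the levels.*) For $i\in I$, let $E_i=\{\gamma\ge0\mid e_i\in Q_\gamma\}$. Choose open sets $O_{i1}\supseteq O_{i2}\supseteq\cdots$ in $\mathbb R$ as follows.

- If $e_i\in Q$, let $O_{ik}=\emptyset$.
- If $e_i\notin Q$ and $E_i=[0,\infty)$, let $O_{ik}=(0,1/k)$.
- Otherwise, use (C3) to arrange that $\bigcap_kO_{ik}=\mathbb R\setminus E_i$.

By a partition of unity, the function equal to $1$ on $O_{ik}$ and $0$ elsewhere is the sum of a sequence of smooth compactly supported functions $\mathbb R\to[0,1]$, some of which may be zero. Arrange all these functions in one sequence $\{\beta_j\}_{j\in\mathbb N}$, and let $i(j)$ be the index $i$ from which $\beta_j$ arose. The sum
$$S_i(\gamma)=\sum_{j:\,i(j)=i}\beta_j(\gamma)$$
counts the indices $k$ with $\gamma\in O_{ik}$. Therefore, for $\gamma\ge0$,
$$e_i\in Q_\gamma\iff S_i(\gamma)<\infty, \tag{5}$$
and moreover
$$e_i\in Q\ \Rightarrow\ S_i\equiv0,\qquad e_i\notin Q\ \Rightarrow\ \sup_{\gamma\ge0}\frac{S_i(\gamma)}{r(\gamma)}=\infty. \tag{6}$$

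(*Step 2: Construction of $f$.*) For $t_j\ge1$, set
$$p_j=\theta_{i(j)}u_{i(j)}+t_je_{i(j)},\qquad P_j=\operatorname{conv}(\mathbb B\cup\{p_j\}),\qquad a_j=\beta_j/t_j.$$
We fix $t_j$ so large that
$$P_j\subseteq\mathbb B+C+\mathbb Re_l\qquad\text{for all }l\in I\text{ with }l\le j\text{ and }F_l\not\subseteq F_{i(j)}, \tag{7}$$
and that, on $[0,\infty)$,
$$a_j\le2^{-j-1}r\quad\text{and}\quad 2^{-j-1}r+a_j\text{ is concave and nondecreasing}. \tag{8}$$
Requirement (7) involves finitely many $l$ and can be met by Lemma 3.5(c). Requirement (8) can be met because $\beta_j$ is smooth with compact support, while $r$, $r'$ and $-r''$ are positive and continuous.

For $\gamma\ge0$ and a finite set $J\subset\mathbb N$, define the compact convex set
$$W_J(\gamma)=\Big(r(\gamma)-\sum_{j\in J}a_j(\gamma)\Big)\mathbb B+\sum_{j\in J}a_j(\gamma)P_j.$$
Since $\mathbb B\subseteq P_j$, these sets increase with $J$. Let $X_\gamma$ be the closure of the convex set $\bigcup_J\big(C+W_J(\gamma)\big)$.

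The support function of $P_j$ is $\sigma_j(y)=\max\{\|y\|,\langle p_j,y\rangle\}$. On $C^\circ$ it satisfies $\|y\|\le\sigma_j(y)\le2\|y\|$, however large $t_j$ is. Put $a_0=r-\sum_{j\ge1}a_j\ge r/2$. The support function of $X_\gamma$ is $+\infty$ outside $C^\circ$, and on $C^\circ$ it equals
$$\sigma(\gamma,y)=a_0(\gamma)\|y\|+\sum_{j\ge1}a_j(\gamma)\sigma_j(y). \tag{9}$$
Comparing support functions gives
$$C+r(\gamma)\mathbb B\subseteq X_\gamma\subseteq C+2r(\gamma)\mathbb B. \tag{10}$$

For a unit vector $y\in C^\circ$, we can write
$$\sigma(\cdot,y)=\frac r2+\sum_{j\ge1}\Big(2^{-j-1}r+(\sigma_j(y)-1)a_j\Big),\qquad 0\le\sigma_j(y)-1\le1.$$
By (8), the series converges locally uniformly and its terms are concave and nondecreasing. So $\sigma(\cdot,y)$ is continuous, concave and nondecreasing on $[0,\infty)$. Consequently,
$$\{(x,\gamma)\mid\gamma\ge0,\ \langle x,y\rangle\le\sigma(\gamma,y)\ \ \forall y\in C^\circ\}$$
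is the epigraph of a closed convex function $f\ge0$ with $L_\gamma(f)=X_\gamma$ for all $\gamma\ge0$. By (10), $f$ is real-valued, it attains the value $0$, and $\mathcal K(f)=C$.

In the next two steps we fix $l\in I$ and $\gamma\ge0$. We write $e=e_l$ and $u=u_l$, and we omit the argument $\gamma$ of $r$, $a_j$, $\beta_j$ and $W_J$. We study the inclusion
$$(X_\gamma+\mathbb Re)\cap N(e,\epsilon)\subseteq X_\gamma. \tag{11}$$

(*Step 3: If $S_l(\gamma)\le S<\infty$, then (11) holds with an $\epsilon$ depending only on $l$ and $S$.*) Let $\eta$ be given by (4) for $d=e$, and set
$$\epsilon=\frac{\eta}{3+3(l+S)+9/\kappa_l}.$$
The set $N(e,\epsilon)$ is open and $X_\gamma$ is closed. It therefore suffices to show that $x\in X_\gamma$ whenever
$$x\in C+W_J+\mathbb Re,\qquad\|x-te\|<t\epsilon,\qquad t>1/\epsilon,$$
for a finite set $J$. If $t\epsilon\le r$, then $x\in C+r\mathbb B\subseteq X_\gamma$. So assume that $t\epsilon>r\geq 1$.

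Let $J'$ consist of those $j\in J$ for which $j<l$ or $F_l\subseteq F_{i(j)}$. Applying (7) to the other indices, we obtain
$$x=v+w,\qquad v\in C+\mathbb Re,\qquad w\in W_{J'}.$$
By the definition of $P_j$,
$$w=b+\sum_{j\in J'}\tau_je_{i(j)},\qquad\|b\|\le2r,\qquad0\le\tau_j\le a_jt_j=\beta_j.$$
The $\tau_j$ with $j<l$ or $i(j)=l$ sum to at most $l+S$. Let $\tau$ be the sum of the remaining $\tau_j$; for their indices we have $F_l\subsetneq F_{i(j)}$. Since $u\in C^\circ$ and $\langle u,e\rangle=0$, Lemma 3.5(b) yields
$$-t\epsilon\le\langle u,x\rangle\le2r-\kappa_l\tau.$$
Thus $\tau\le3t\epsilon/\kappa_l$. Using $\|e_i\|\le3$, we get
$$\|w\|\le t\epsilon\big(2+3(l+S)+9/\kappa_l\big),$$
and hence $\|v/t-e\|\le\eta$. By (4), $v\in C$. Therefore $x\in C+W_{J'}\subseteq X_\gamma$.

(*Step 4: If (11) holds, then $S_l(\gamma)\le Mr(\gamma)$, with $M$ depending only on $l$ and $\epsilon$.*) We first find a maximizer of $\langle u,\cdot\rangle$ over $X_\gamma$ of controlled norm. The supremum $\sigma(\gamma,u)$ is finite and positive.

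Let $x\in X_\gamma$ with $\langle u,x\rangle\ge0$, and let $x'$ be its projection onto $F_l^\perp$. By (10) and Lemma 3.5(a), we have $\|x'\|\le M_0r$, where $M_0=2+2/c_l$. Let $t=(M_0r+1)/\epsilon$. The point $x'+te$ lies in $N(e,\epsilon)$ and, by (1), in $X_\gamma+\mathbb Re$. By (11) it lies in $X_\gamma$, and it has the same inner product with $u$ as $x$ does. By compactness, there is $\bar x\in X_\gamma$ with
$$\langle u,\bar x\rangle=\sigma(\gamma,u),\qquad\|\bar x\|\le M_1r,\qquad M_1=M_0+3(M_0+1)/\epsilon.$$

Since $e\in C\setminus\operatorname{Lin}(C)$, there is $y\in C^\circ$, depending only on $l$, with $\langle y,e\rangle=-1$. For $s>0$,
$$s\langle\bar x,y\rangle\le\sigma(\gamma,u+sy)-\sigma(\gamma,u). \tag{12}$$
By sublinearity, $\sigma_j(u+sy)-\sigma_j(u)\le2s\|y\|$ for every $j$, and the norm obeys the same bound.

Now let $J$ be a finite set of indices with $i(j)=l$. For these indices, $\langle p_j,u\rangle=\theta_l>\|u\|$. Hence, for $s$ small enough,
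$$\sigma_j(u+sy)-\sigma_j(u)=s\langle p_j,y\rangle\le s(2\|y\|-t_j)\qquad\text{for all }j\in J.$$
Substituting these bounds into (9) and (12), and dividing by $s$, we find
$$\langle\bar x,y\rangle\le2r\|y\|-\sum_{j\in J}\beta_j.$$
As $J$ was arbitrary, $S_l(\gamma)\le(2+M_1)\|y\|\,r$.

(*Step 5: Identification of the cones.*) By Lemma 3.2, Steps 3 and 4, and (5), we have $e_l\in\mathcal R(L_\gamma(f))$ if and only if $e_l\in Q_\gamma$. If $e_l\in Q$, then $S_l\equiv0$ and Step 3 gives one $\epsilon$ for all levels, so $e_l\in\mathcal R(f)$. If $e_l\notin Q$, then (6) and Step 4 exclude a common $\epsilon$, so $e_l\notin\mathcal R(f)$. ∎

Applying the necessity part to $\delta_X$, and the sufficiency part to a constant family $Q_\gamma=Q$, we obtain the result for sets.

**Corollary 4.2.** *Let $C$ be a closed convex cone and $Q\subseteq C$. There is a nonempty closed convex set $X$ with $X_\infty=C$ and $\mathcal R(X)=Q$ if and only if $Q$ is facial and $\operatorname{Lin}(C)\cup\operatorname{int}C\subseteq Q\subseteq\mathcal R(C)$.*

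In particular, $\mathcal R(X)$ is $F_\sigma$ for closed convex $X$, by Proposition 3.4. It need not be convex: for $C=\mathbb R^2_+\times\{0\}$, it can be the union of the two boundary rays of the quadrant. The next two examples show how irregular the dependence on the level can be.

**Example 4.1.** Let $C=\mathbb R_+\times\{0\}$ and let $E\subseteq[0,\infty)$ be an $F_\sigma$ set. Take $Q=\{0\}$, with $Q_\gamma=C$ for $\gamma\in E$ and $Q_\gamma=\{0\}$ otherwise. We obtain a convex $f:\mathbb R^2\to\mathbb R$ with minimum value $0$ such that $L_\gamma(f)$, $\gamma\geq 0$, is retractive exactly when $\gamma\in E$. Thus a direction can be retractive exactly at the rational levels. By (C3), it cannot be retractive exactly at the irrational ones. For $E=[0,\infty)$, all lower-level sets are retractive although $\mathcal R(f)=\{0\}$. ∎

**Example 4.2.** Let $C\subset\mathbb R^3$ be the closed convex cone generated by $v_k=(1,1/k,1/k^2)$, $k\in\mathbb N$. Each $v_k$ spans an extreme ray, and near $v_k$ the cone coincides with an intersection of two half-spaces. So $v_k\in\mathcal R(C)$ by (4). Let $U_1,U_2,\dots$ list the open intervals with rational endpoints, and take
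$$Q=\{0\}\cup\operatorname{int}C,\qquad Q_\gamma=Q\cup\bigcup_{k:\,\gamma\in U_k}\mathbb R_+v_k.$$
We obtain a convex $f:\mathbb R^3\to\mathbb R$ with minimum value $0$ such that
$$\mathcal R(L_\gamma(f))\not\subseteq\mathcal R(L_{\gamma'}(f))\qquad\text{for all distinct }\gamma,\gamma'\ge0.$$
This is impossible in $\mathbb R^2$, where a closed convex cone has finitely many faces. ∎

## 5 Implications for Existence of Solutions

We now return to condition (R). The first result needs no convexity.

**Theorem 5.1.** *Let $X$ be a nonempty closed set and $f$ a proper closed function satisfying (R). Then the convex hull of $D=X_\infty\cap\mathcal K(f)$ is a polyhedral cone.*

*Proof.* We may assume $D\ne\{0\}$. Let $d\in D$ be a unit vector. Choose $\epsilon_d\le1/2$ that works for $\rho=1$ in both parts of Lemma 3.1. We claim that
$$y\in D,\quad\|y-d\|<\epsilon_d/2\quad\Longrightarrow\quad y-d/2\in D. \tag{13}$$

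Suppose that $x_k/t_k\to2y$ with $t_k\to+\infty$, and put $x_k'=x_k-\lfloor t_k\rfloor d$. Then $x_k'/t_k\to2y-d$, so $x_k'\in N(d,\epsilon_d)$ for large $k$. By Lemma 3.1, for such $k$ we have $f(x_k')\le f(x_k)$, and $x_k\in X$ implies $x_k'\in X$.

Choosing the sequence in $X$ gives $2y-d\in X_\infty$. Choosing it instead with $\limsup_k f(x_k)/t_k\le0$ gives $2y-d\in\mathcal K(f)$. This proves (13). Note also that $\|y-d/2\|\le3/4$ in (13).

Finitely many of the balls in (13), centered at $d_1,\dots,d_m$, cover the unit vectors of $D$. By homogeneity, every $y\in D$ can be written as
$$y=\tfrac12\|y\|d_i+y',\qquad y'\in D,\qquad\|y'\|\le\tfrac34\|y\|,$$
for some $i$. Iterating, we see that $D$ lies in the convex cone generated by $d_1,\dots,d_m$, which is closed. Since $d_i\in D$, that cone is $\operatorname{conv}D$. ∎

By a *convex problem with cone $D$* we mean the minimization of a proper closed convex function $f$ over a closed convex set $X$, where $X\cap\operatorname{dom}f\neq\emptyset$ and $X_\infty\cap\mathcal K(f)=D$.

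**Theorem 5.2.** *Let $D\subseteq\mathbb R^n$ be a closed convex cone.*

*(a) Every solvable convex problem with cone $D$ satisfies*
$$\operatorname{Lin}(D)\cup\operatorname{int}D\subseteq\mathcal R(X)\cap\mathcal R(f).$$
*Equality holds for some such problem with $X=\mathbb R^n$ and real-valued $f$.*

*(b) Condition (R) holds for every solvable convex problem with cone $D$ if and only if $D$ is a subspace or a half-space of $\mathbb R^n$.*

*(c) Condition (R) holds for at least one convex problem with cone $D$ if and only if $D$ is polyhedral.*

*Proof.* (a) Both $X$ and $f$ are invariant under translations from $\operatorname{Lin}(D)$. If $x^*$ is a solution, then $x^*+D$ consists of solutions. For a sequence $\{x_k\}$ converging in a direction $d\in\operatorname{int}D$, both $x_k$ and $x_k-\rho d$ eventually lie in $x^*+D$. This proves the inclusion. For equality, apply Theorem 4.1 with $C=D$ and $Q=Q_\gamma=\operatorname{Lin}(D)\cup\operatorname{int}D$, which lies in $\mathcal R(D)$ by (4).

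(b) By (a), the stated property is equivalent to $D=\operatorname{Lin}(D)\cup\operatorname{int}D$. If $\operatorname{int}D=\emptyset$, this says that $D$ is a subspace. Otherwise, it says that the pointed cone $D\cap\operatorname{Lin}(D)^\perp$ has no nonzero boundary point in $\operatorname{Lin}(D)^\perp$. This happens exactly when $\dim\operatorname{Lin}(D)^\perp\le1$, that is, when $D$ is $\mathbb R^n$ or a half-space.

(c) Theorem 5.1 gives necessity. For polyhedral $D$, take $X=D$ and $f\equiv0$. ∎

## 6 Cones of Retractive Directions of Nonconvex Sets

Without convexity, each step length $\rho$ imposes its own condition, and it is not evident that $\mathcal R(X)$ is a Borel set. We show that these conditions hold uniformly for $\rho$ bounded away from $0$. The argument is in the spirit of the uniform convergence theorem for slowly varying functions [15].

### 6.1 General Restrictions

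**Theorem 6.1.** *Let $X\subseteq\mathbb R^n$ be nonempty and closed. Then $\mathcal R(X)$ is $F_{\sigma\delta}$, and $\mathcal R(X)\setminus\operatorname{int}\mathcal R(X)$ is covered by countably many boundaries of convex cones. In particular, this difference has measure zero, and $\mathcal R(X)$ is $F_\sigma$ when $n\le2$.*

*Proof.* Let $G=\mathbb R^n\setminus X$, and let $Z_k$ be the set of $(d,\rho)\in\mathbb R^n\times(0,\infty)$ such that
$$\big(G\cap N(d,1/k)\big)+\rho d\subseteq G.$$
The sets $Z_k$ increase with $k$. By Lemma 3.1, a direction $d\in X_\infty$ is retractive if and only if $(d,\rho)\in\bigcup_kZ_k$ for all $\rho>0$.

(*Step 1: $Z_k$ is closed in $\mathbb R^n\times(0,\infty)$.*) Let $(d_\nu,\rho_\nu)\in Z_k$ converge to $(d,\rho)$, and let $y\in G\cap N(d,1/k)$. The points $y_\nu=y+\rho d-\rho_\nu d_\nu$ converge to $y$, so they lie in $G\cap N(d_\nu,1/k)$ for large $\nu$. Hence $y+\rho d=y_\nu+\rho_\nu d_\nu\in G$.

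(*Step 2: Uniformity in $\rho$.*) Let $d\in\mathcal R(X)$ and $m\in\mathbb N$. The sets $A_k=\{\rho\mid(d,\rho)\in Z_k\}$ are closed in $(0,\infty)$ and increase to $(0,\infty)$. By (2), each is closed under addition.

By Baire's theorem, some $A_k$ contains a nonempty open interval $U\subseteq(0,1/m)$. Finitely many translates $U+s$, with $s>0$, cover $[1/m,2/m]$. For a larger $k$, the set $A_k$ contains all these numbers $s$. It then contains $[1/m,2/m]$, and hence $[1/m,\infty)$. Therefore
$$\mathcal R(X)=X_\infty\cap\bigcap_m\bigcup_kH_{mk},\qquad H_{mk}=\{d\mid(d,\rho)\in Z_k\ \ \forall\rho\ge1/m\}.$$
Each $H_{mk}$ is closed by Step 1, so $\mathcal R(X)$ is $F_{\sigma\delta}$.

(*Step 3: The covering.*) Split each $H_{1k}$ into countably many sets $H$ of diameter less than $1/(2k)$. It suffices to show that if $d\in H\cap\mathcal R(X)$ is interior to the convex cone generated by $H$, then $d\in\operatorname{int}\mathcal R(X)$.

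Choose $d_1,\dots,d_p\in H$ generating a convex cone $V$ with $d\in\operatorname{int}V$. Let $N=N(d,1/(2k))$. For each $i$ we have $N\subseteq N(d_i,1/k)$. Together with (2), this shows that $G\cap N$ is mapped into itself by each translation $\rho d_i$ with $\rho\ge1$.

If there were a point $y\in G\cap N$, then $G$ would contain $y+d_1+\dots+d_p+V$. Every sequence converging in the direction $d$ would eventually lie in $G$, contradicting $d\in X_\infty$. Hence $N\subseteq X$, and every $d'$ with $\|d'-d\|<1/(2k)$ belongs to $\mathcal R(X)$.

Finally, the boundary of a convex cone has measure zero, and for $n\le2$ it is contained in two rays. So for $n\le2$, the cone $\mathcal R(X)$ is the union of an open set, the origin, and countably many rays. ∎

### 6.2 Sharpness

Let $\mathcal L=\{(y,s)\in\mathbb R^{n-1}\times\mathbb R\mid\|y\|\le s\}$ be the second-order cone. The following proof uses the classical device of representing an $F_{\sigma\delta}$ set as the set where a sequence of functions tends to zero (cf. [16, Section 23]).

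**Theorem 6.2.** *Let $n\ge3$. A cone $Q\subseteq\operatorname{bd}\mathcal L$ equals $\mathcal R(X)$ for some nonempty closed set $X\subseteq\mathbb R^n$ if and only if $Q$ is $F_{\sigma\delta}$.*

*Proof.* Necessity follows from Theorem 6.1. For sufficiency, let $\Omega$ be the unit sphere of $\mathbb R^{n-1}$ and let $A=\{\omega\in\Omega\mid(\omega,1)\in Q\}$.

(*Step 1: Admissible steps.*) Write $A=\bigcap_m\bigcup_kA_{mk}$ with closed sets $A_{mk}\subseteq\Omega$. Taking finite unions and then finite intersections, we may assume that these sets increase in $k$ and decrease in $m$. We may also assume that $A_{1k}=\Omega$. Set
$$\varphi_k(\omega)=\min\{1/m\mid m\le k,\ \omega\in A_{mk}\}.$$
The function $\varphi_k$ is lower semicontinuous and at least $1/k$. We have $\varphi_k(\omega)\to0$ for $\omega\in A$, and $\inf_k\varphi_k(\omega)>0$ for $\omega\notin A$.

Let $\Gamma_k\subseteq\mathcal L$ consist of $0$ and all finite sums of vectors $\rho(\omega,1)$ with $\omega\in\Omega$ and $\rho\ge\varphi_k(\omega)$. These generators form a closed set, and their last coordinates are at least $1/k$. A bounded part of $\Gamma_k$ thus involves boundedly many bounded summands, so $\Gamma_k$ is closed. Since every boundary ray of $\mathcal L$ is a face, for $\rho>0$ we have
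$$\rho(\omega,1)\in\Gamma_k\iff\rho\ge\varphi_k(\omega). \tag{14}$$

(*Step 2: Construction of $X$.*) Let $g(y,s)=\|y\|-s$, and consider the closed cone $D=\{(y,s)\mid0\le s\le\|y\|\}$. Choose unit vectors $v_k\in D$ with $g(v_k)>0$ such that every unit vector of $D$ is a cluster point of $\{v_k\}$. For $\lambda_k\geq k$, set
$$q_k=\lambda_kv_k,\qquad Y_k=(q_k-\Gamma_k)\cap\{(y,s)\mid s\ge0\}.$$
Each $Y_k$ is compact and contains $q_k$. The function $g$ is sublinear and nonpositive on $\mathcal L$, so $g\ge g(q_k)$ on $Y_k$.

Choose $\lambda_k$ inductively, so large that for all $l<k$,
$$g(q_k)>g(q_l)+2\qquad\text{and}\qquad\operatorname{dist}(q_k,Y_l)>1.$$
Let $X=\bigcup_kY_k$. Since $g(q_k)\to\infty$, the union is locally finite, so $X$ is closed. As $\{q_k\}\subseteq X\subseteq D$, we have $X_\infty=D$. Moreover, $g$ is $\sqrt2$-Lipschitz, so
$$X\cap(q_k+\mathbb B)\subseteq Y_k\qquad\text{for all }k. \tag{15}$$

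(*Step 3: $\mathcal R(X)=Q$.*) Let $d=(\omega,1)$ with $\omega\in A$, and let $\rho>0$. Suppose that points $x_\nu\in Y_{k_\nu}$ converge in the direction $d$. Their last coordinates tend to $+\infty$, and $k_\nu\to\infty$ because each $Y_k$ is compact. For large $\nu$ we have $\rho d\in\Gamma_{k_\nu}$. Since $\Gamma_{k_\nu}$ is closed under addition, $x_\nu-\rho d\in Y_{k_\nu}$ for large $\nu$. Hence $Q\subseteq\mathcal R(X)$.

Now let $d\in D\setminus Q$. Either $d\notin\mathcal L$, or $d$ is a positive multiple of $(\omega,1)$ with $\omega\in\Omega\setminus A$. In both cases, using (14) in the second, there is $\rho\in(0,1/\|d\|]$ with $\rho d\notin\Gamma_k$ for all $k$. By (15), $q_k-\rho d\notin X$ for all $k$. A subsequence of $\{q_k\}$ converges in the direction $d$, so $d\notin\mathcal R(X)$. ∎

For $n\ge3$, the sphere $\Omega$ is an uncountable Polish space. It therefore contains an $F_{\sigma\delta}$ set that is not a countable union of $G_\delta$ sets [16, Theorem 22.4]. This gives our last result.

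**Corollary 6.3.** *For every $n\ge3$, there is a closed set $X\subseteq\mathbb R^n$ for which $\mathcal R(X)$ is not a countable union of $G_\delta$ sets. Thus the class $F_{\sigma\delta}$ in Theorem 6.1 cannot be lowered in these dimensions.*
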